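\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tT}{\tilde{\mathcal{T}}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Sequential Decentralized Parameter Estimation with a Minimal Number of Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential estimation of a complex parameter by $K\ge2$ sensors that observe it through random gains in Gaussian noise and report to a fusion center (FC). Yilmaz and Wang showed that level-triggered sampling is asymptotically optimal as the target Fisher information $\cI$ grows, using $\omega(\sqrt{\cI})$ bits per sensor. We show that a single pulse per sensor suffices when the ratios of the mean signal-to-noise ratios are known, and that any diverging number of pulses suffices when they are not. Our estimators use no feedback and meet the conditional mean squared error target at finite $\cI$. We then determine how the least delay beyond the centralized stopping time depends on the number $m$ of one-bit messages per sensor. For constant gains or a common random gain, it is $\cI^{(1+1/K)2^{-m}}$, up to constants and a factor $(\log\cI)^{2^{-m}}$. Hence $\log_2\log\cI+O(1)$ messages are necessary and sufficient for bounded delay, and the lower bound holds even with unlimited feedback. Without feedback, the least delay is of order $\sqrt{\cI}/m$ under independent fading when $m\ge2$, and of order $\cI/m$ when the mean gains are unknown.
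\end{abstract}

\section{Introduction}

Transmission dominates the energy budget of a wireless sensor. A decentralized sequential estimator should therefore reach its target accuracy with few short messages, and should stop soon after a centralized estimator would. In this paper we determine the trade-off between these two goals for amplitude estimation in Gaussian noise.

Our model is that of Yilmaz and Wang \cite{YW}, in which the observed Fisher information is random and sampling continues until it reaches a target $\cI$. Their main result \cite[Theorem 7]{YW} states that a level-triggered estimator has the same limit law as the centralized one if its thresholds are $o(\sqrt{\cI})$ and its word lengths grow fast enough. This costs $\omega(\sqrt{\cI})$ bits per sensor. With long words and a stop signal from the FC, $\omega(\log\cI)$ bits suffice \cite[Theorem 8]{YW}.

For observations with continuous paths, Fellouris \cite{F12} proved asymptotic optimality with one-bit messages and thresholds $o(\sqrt{\cI})$. The smallest message count that we know of in discrete time is in \cite{F13}. There the information and the horizon are deterministic, and by using the message times the FC attains the centralized limit law from a slowly diverging number of one-bit messages. Vector parameters are treated in \cite{YMW}, where overshoots are encoded in pulse delays and near-optimal stopping is shown numerically. To our knowledge, no earlier work attains optimality in this model with a bounded number of bits, or bounds the delay from below in terms of the number of messages.

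We do both. One pulse per sensor gives asymptotic optimality, with or without fading, if the ratios of the mean signal-to-noise ratios (SNRs) are known (Theorem \ref{t1}). If they are unknown, any diverging number suffices, and the estimator is exactly unbiased and meets the variance target for every channel realization (Theorem \ref{t2}). Together with two lower bounds (Theorems \ref{t3} and \ref{t4}), these results give the trade-offs in Table \ref{tab}.

Several ingredients are borrowed. Signaling through silence is studied in \cite{ZS,FO}. Sharing the coarse digits of a Gaussian mean among machines is an idea of Cai and Wei \cite{CW}, and modulo quantization is standard in coding with side information \cite{MJST}. Companding and randomized rounding are classical, and doubly exponential schedules appear in batched experiments \cite{PRCS}. Our lower bounds start from the identity behind the van Trees inequality \cite{GL} and use the rectangle property of communication protocols. The new point is a balance between timing and freshness. A pulse placed among $N$ slots carries $\log_2N$ bits, but about $N$ new observations arrive meanwhile. We build a code that strikes this balance and prove that no scheme has a better exponent.

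We write $C$ and $c$ for positive constants that may change from line to line. They may depend on $K$, the parameter range and the law of the gains, but not on $\cI$, the message budget or the alphabet size. We identify $\mathbb C$ with $\mathbb R^2$, and $\|\cdot\|_p$ is the $L^p$ norm.

Section II formulates the problem and Section III recalls the centralized solution. The estimators are described in Section IV and analyzed in Section V. Section VI concludes, and the appendices contain the proofs.

\section{Problem Formulation and Background}

Sensor $k\in\{1,\dots,K\}$, $K\ge2$, observes $h_t^k\in\mathbb C$ and
\[
y_t^k=xh_t^k+w_t^k,\qquad t=1,2,\dots,
\]
where $x\in\mathbb C$ is unknown. The noises $w_t^k\sim\mathcal N_c(0,\sigma_k^2)$ are independent of each other and of the family $\cH$ of all gains. Put $a_t^k=2|h_t^k|^2/\sigma_k^2$. We use the following assumptions.
\begin{itemize}
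\item[] {\bf(A1)} The vectors $(h_t^1,\dots,h_t^K)$ are i.i.d.\ in $t$, $a_t^k>0$, and $\mu_k=\E[a_1^k]<\infty$.
\item[] {\bf(A2)} $\E[(a_1^k)^2]<\infty$ for all $k$.
\end{itemize}
A finite mean is also used in the proof of \cite[Lemma 3]{YW}. We need (A2) only for the delay bounds. Let $\mu=\sum_k\mu_k$, $\alpha_k=\mu_k/\mu$ and $\alpha=\min_k\alpha_k$.

The gains are \emph{proportional} if $a_t^k=\alpha_k\sum_la_t^l$ for all $k,t$. This covers constant gains (AWGN channels) and a random signal common to all sensors. We speak of \emph{independent fading} if the gains of different sensors are independent and some $a_1^k$ is not constant.

In each slot, a sensor either stays silent or sends one of $q$ symbols over its own error-free link. One-bit messages have $q=2$, and a \emph{pulse} is a message with $q=1$. A scheme has \emph{budget} $m$ if no sensor ever sends more than $m$ messages. From the messages and their times, the FC chooses a stopping time $\tT$ and an estimate $\tx$. Randomization is allowed. Without feedback, each sensor acts on its own observations only. With feedback, every node also knows all earlier messages and all gains up to the current slot.

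Fix a square $\cX=[-X,X]^2$. As in \cite{YW}, the target is a conditional mean squared error of $1/\cI$ per real coordinate. We call a scheme \emph{feasible} if
\begin{equation}\label{feas}
\E_x\big[|\tx-x|^2\,\big|\,\cH\big]\le 2/\cI\quad\text{a.s., for all }x\in\cX .
\end{equation}
It is \emph{feasible on average} if it meets the weaker condition $\E_x|\tx-x|^2\le2/\cI$ on $\cX$.

\section{Optimal Centralized Estimator}

Define
\[
U_t^k=\sum_{s\le t}a_s^k,\qquad V_t^k=\sum_{s\le t}\frac{2(h_s^k)^*y_s^k}{\sigma_k^2},\qquad S_t^k=V_t^k-xU_t^k ,
\]
and let $U_t,V_t,S_t$ be their sums over $k$. Given $\cH$, the increments $S_t^k-S_{t-1}^k$ are independent centered Gaussian vectors, with independent coordinates of variance $a_t^k$. Let
\[
\tau(u)=\min\{t\ge0:U_t\ge u\},\qquad \tau_k(u)=\min\{t\ge0:U^k_t\ge u\}.
\]
The optimal centralized estimator stops at $\cT=\tau(\cI)$ and outputs $V_\cT/U_\cT$ \cite[Corollary 2]{YW}. We measure a decentralized scheme by its \emph{delay}
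\[
\Delta=\sup_{x\in\cX}\E_x\big[(\tT-\cT)^+\big].
\]
Our estimators satisfy $\tT\ge\cT$, so for them $\Delta$ is the excess mean stopping time.

A family of schemes is \emph{asymptotically optimal} if two conditions hold for every $x\in\mathbb C$ as $\cI\to\infty$. First, the conditional law of $\sqrt{U_{\tT}}(\tx-x)$ given $\cH$ converges weakly, in probability, to the standard Gaussian law on $\mathbb R^2$. Second, $\tT/\cT\to1$ in probability. The first condition is the criterion of \cite{YW}.

Overshoots can be removed by local randomization. Let sensor $k$ join consecutive points $(U_t^k,V_t^k)$ by independent planar Brownian bridges, which requires no knowledge of $x$. Given $\cH$, the resulting paths are
\begin{equation}\label{BM}
W^k(u)=xu+B^k(u),\qquad u\ge0,
\end{equation}
with independent standard planar Brownian motions $B^k$. This law does not depend on the gains, so the $W^k$ are independent of $\cH$. Sensor $k$ knows $W^k(u)$ at time $\tau_k(u)$. By time inversion, $B^k(u)/u$ is a Brownian motion in the variable $1/u$. Hence, for $u_1<\dots<u_n$, the successive differences of $W^k(u_j)/u_j$ are independent of each other and of $W^k(u_n)$.

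\section{Decentralized Estimators}

Both estimators sample $W^k$ when $U^k_t$ crosses prescribed levels. Both send only pulses and use neither feedback nor shared randomness.

\subsection{Level-Triggered Pulse-Position Modulation (LT-PPM)}

Let $A=\cI^{1+1/K}\log\cI$ and $1\le m\le\log_2\log_2A$. For $1\le j\le m$, put
\[
D_j=A^{2^{-j}},\qquad u_j=\cI+\Gamma D_m-\beta(D_j-D_m),\qquad z_j^k=\frac{W^k(\alpha_ku_j)}{\alpha_ku_j}.
\]
The constants $\beta$ and $\Gamma$ are fixed in Appendix B. Message $j$ of sensor $k$ describes $z_j^k$. We give the encoding of one real coordinate. The other is treated identically, and a message contains both descriptions.

\subsubsection{First message}
Put $c_0=4/\sqrt\alpha$ and
\[
\lambda_k=\sqrt{\log\cI}\;\cI^{-k/(2K)}\ \ (0\le k\le K),\qquad \delta=\sqrt{D_1}/\cI,
\]
\[
M=\big\lceil(4c_0+4)\cI^{1/(2K)}\big\rceil,\qquad M'=\big\lceil(4c_0+4)\lambda_K/\delta\big\rceil .
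\]
Sensor $k$ reports $\lfloor z_1^k/\lambda_k\rfloor\bmod M$ and $\lfloor z_1^k/\delta\rfloor\bmod M'$, and sets $\hat z_1^k=\delta\lfloor z_1^k/\delta\rfloor$. This message has $N_1=(MM')^2$ possible values.

The FC starts from $\zeta_0=0$. For $k=1,\dots,K$, it recovers $\zeta_k=\lambda_k\lfloor z_1^k/\lambda_k\rfloor$ from the first residue, presuming that $|z_1^k-\zeta_{k-1}|\le(1+2c_0)\lambda_{k-1}$. It then recovers each $\hat z_1^k$ from the second residue, presuming that $|z_1^k-\zeta_K|\le(1+2c_0)\lambda_K$. If no value is compatible, it uses $0$.

\subsubsection{Later messages}
Define the companding quantizer
\[
\psi_n(z)=\operatorname{sign}(z)\frac{l}{n-l},\qquad l=\Big\lfloor\frac{n|z|}{1+|z|}\Big\rfloor .
\]
It has $2n-1$ values. The mean value theorem applied to $v\mapsto v/(1-v)$ gives
\begin{equation}\label{comp}
|\psi_n(z)-z|\le(1+|z|)^2/n\qquad\text{for all }z\in\mathbb R.
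\end{equation}
Put $\kappa=1+2\sqrt{\beta/\alpha}$ and $p_j=2^{m-j+1}$. For $j\ge2$, let $n_j=\lceil12\sqrt{D_j}\rceil$, $\eta_j=2\kappa\sqrt{p_{j-1}D_{j-1}}/\cI$ and
\[
\hat z_j^k=\hat z_{j-1}^k+\eta_j\,\psi_{n_j}\big((z_j^k-\hat z_{j-1}^k)/\eta_j\big).
\]
Message $j$ reports the quantizer output, and has $N_j=(2n_j-1)^2$ possible values.

\subsubsection{Timing and fusion}
For message $j$, time is divided into frames $\{lN_j+1,\dots,(l+1)N_j\}$, $l\ge0$. Sensor $k$ takes the first frame that begins after both $\tau_k(\alpha_ku_j)$ and the end of its previous frame. It sends one pulse, whose position in the frame is the message. The FC stops when the $m$-th frames of all sensors have ended. It outputs its decoded value of $\sum_k\alpha_k\hat z_m^k$, with each coordinate clipped to $[-\lambda_0,\lambda_0]$.

\subsection{Level-Triggered Pulse-Interval Modulation (LT-PIM)}

This estimator has an integer parameter $L$, a resolution $D\ge1$ and a raised target $\cI'=\cI+KD$. Sensor $k$ has levels $v_1^k<\dots<v_n^k$, and $v_0^k=0$. We use two grids.
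\begin{itemize}
\item \emph{Uniform grid:} $D=\cI/L$, and the levels are $D,2D,\dots,(L+K)D=\cI'$.
\item \emph{Companded grid:} $L\ge2$, $D=\sqrt{\cI}/L\ge2/\alpha$, and the levels are $\alpha_k\cI'+\sqrt{\cI}\,l/(L-|l|)$ for the integers $|l|<L$.
\end{itemize}
We drop the index $k$ while describing one sensor. It rounds each coordinate of $W(v_j)/\sqrt D$ to a neighboring integer, independently and without bias, and obtains $Q_j\in\mathbb Z^2$. Packet $j$ carries
\[
\rho_1=Q_1,\qquad \rho_j=Q_j-\lfloor(v_j/v_{j-1})Q_{j-1}\rfloor\quad(j\ge2).
\]

The crossing of $v_j$ is announced by a \emph{marker} pulse, in the first even slot that is at least $\tau_k(v_j)$ and follows marker $j-1$. Packet $j$ uses odd slots, and begins in the first one after both marker $j$ and packet $j-1$. Each coordinate of $\rho_j$ is replaced by its index $i\ge0$ in the list $0,1,-1,2,-2,\dots$. With $b=\lfloor\sqrt i\rfloor$, this index is sent as two pulses, preceded by $b$ and $i-b^2\le2b$ silent odd slots, respectively. Each level thus costs five pulses.

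Let $j_k$ count the markers received from sensor $k$. At the first time $t^*$ when $v=\sum_kv^k_{j_k}\ge\cI'$, the FC freezes these counts. It waits for packets $1,\dots,j_k$ of each sensor, and then stops with
\[
\tx=\frac{\sqrt D}{v}\sum_kQ^k_{j_k},\qquad Q_0^k=0 .
\]

\section{Performance Analysis}

We begin with a lemma on the information processes. Put $\epsilon=1/(16\mu)$.

\begin{lem}\label{l1}
Under (A1) and (A2), the following hold for all $u,s,d\ge0$ and integers $L\ge1$.
\begin{itemize}
\item[(a)] Each of the walks $U,U^1,\dots,U^K$ has mean overshoot at most $C$ over any level. Its mean time to gain $s$ from any finite stopping time, and its mean number of visits to a given interval of length $s$, are at most $C(1+s)$.
\item[(b)] $\E(\tau_k(\alpha_ku)-\tau(u))^2+\E(U^k_{\tau(u)}-\alpha_ku)^2\le C(1+u)$.
\item[(c)] $J(u)=\sup_{0\le s\le u}\{\tau(u-s)+\epsilon s-\tau(u)\}$ has mean at most $C$. So does the variable $J_k(u)$ defined with $\tau_k(\alpha_k\,\cdot)$ in place of $\tau(\cdot)$.
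\item[(d)] $\Pro(\cT\ge L,\ U^k_\cT-U^k_{\cT-L}\le d)\le C(1+d)/L$.
\end{itemize}
\end{lem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

\subsection{Achievable Delays}

\begin{thm}\label{t1}
Assume (A1). There are constants $\beta,\Gamma,\cI_0$ such that LT-PPM, which sends $m$ pulses per sensor, is feasible for all $\cI\ge\cI_0$ and $1\le m\le\log_2\log_2A$. It is asymptotically optimal for every such choice of $m$, including $m=1$. If (A2) also holds, then
\[
\Delta\le C\big(\cI^{1+1/K}\log\cI\big)^{2^{-m}}+C\sqrt{\cI},
\]
and the term $C\sqrt{\cI}$ is absent for proportional gains.
\end{thm}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

For $m=1$, the design depends on the law of the gains only through the $\alpha_k$. Statistically identical sensors therefore need no knowledge of that law. The uniform grid in the next theorem needs none in any network.

\begin{thm}\label{t2}
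Assume (A1). With either grid, LT-PIM satisfies
\[
\E_x[\tx\,|\,\cH]=x,\qquad \E_x\big[|\tx-x|^2\,\big|\,\cH\big]\le2/\cI\qquad\text{for all }x\in\mathbb C .
\]
With the uniform grid, it is asymptotically optimal whenever $L\to\infty$ and $L=o(\cI)$. If (A2) also holds, there is a constant $D_0$ such that, for $D\ge D_0$,
\begin{itemize}
\item[(i)] the uniform grid has budget $5(L+K)$ and $\Delta\le C\cI/L$;
\item[(ii)] the companded grid has budget $10L$ and $\Delta\le C\sqrt{\cI}/L$.
\end{itemize}
\end{thm}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

\subsection{Lower Bounds}

The next two theorems allow biased estimators and stopping times that depend on the observations.

\begin{thm}\label{t3}
Assume (A1) and (A2). There are constants $c,\cI_0$ such that, for $\cI\ge\cI_0$, every scheme with budget $m\ge1$ and alphabet size $q$ that is feasible on average satisfies
\[
1+\Delta\ge\frac cq\,\cI^{(1+1/K)2^{-m}} .
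\]
This holds with or without feedback, and also for $K=1$.
\end{thm}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

For $K=m=1$ the bound is linear in $\cI$. Thus the single-pulse estimator of Theorem \ref{t1} depends on having at least two sensors.

We model \emph{unknown mean gains} by replacing the sequence $a_t^2$ of sensor $2$ with $\theta a_t^2$, where $\theta\in[1,2]$ is unknown. One scheme must then meet the accuracy target for all $\theta$, and $\Delta$ is also maximized over $\theta$.

\begin{thm}\label{t4}
Assume (A1) and (A2). There are constants $c,\cI_0$ such that, for $\cI\ge\cI_0$, every scheme without feedback that has budget $m\ge1$ and is feasible on average satisfies, whatever its alphabet,
\begin{itemize}
\item[(i)] $1+\Delta\ge c\sqrt{\cI}/m$ under independent fading;
\item[(ii)] $1+\Delta\ge c\,\cI/m$ under unknown mean gains.
\end{itemize}
\end{thm}
\begin{IEEEproof} See Appendix E. \end{IEEEproof}

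\subsection{The Trade-off between Energy and Delay}

Let $\Delta^*$ be the infimum of $\Delta$ over feasible schemes with one-bit messages, budget $m$ and no feedback. Put $\gamma=(1+1/K)2^{-m}$.

\begin{cor}\label{c1}
Under (A1) and (A2), the following hold for large $\cI$, uniformly in $m$.
\begin{itemize}
\item[(a)] For proportional gains, $c\,\cI^{\gamma}\le1+\Delta^*\le C\,\cI^{\gamma}(\log\cI)^{2^{-m}}$. When $m=1$, this holds for every known law of the gains.
\item[(b)] Under independent fading and $m\ge2$, $1+\Delta^*=\Theta(1+\sqrt{\cI}/m)$.
\item[(c)] Under unknown mean gains and $m\ge5(K+1)$, $1+\Delta^*=\Theta(1+\cI/m)$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
The lower bounds are Theorems \ref{t3} and \ref{t4}. For (a), use Theorem \ref{t1}. If $m>\log_2\log_2A$, use only $m'=\lfloor\log_2\log_2A\rfloor$ pulses, for which $D_{m'}<4$. For (b) with $m<20$, use Theorem \ref{t1} with two pulses, since $D_2=o(\sqrt{\cI})$. For $m\ge20$, use the companded grid with $L=\min\{\lfloor m/10\rfloor,\lfloor\sqrt{\cI}/D_0\rfloor\}$. For (c), use the uniform grid with $L=\min\{\lfloor m/5\rfloor-K,\lfloor\cI/D_0\rfloor\}$. The constants are uniform in $\theta$ by the last paragraph of Appendix A.
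\end{IEEEproof}

\begin{table}[ht]
\centering
\caption{Least delay, and number of one-bit messages per sensor that is necessary and sufficient.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Gains & Order of $1+\Delta^*$ & For $\Delta=o(\cI)$ & For $\Delta=O(1)$\\ \hline
Proportional & $\cI^{\gamma}$, within $(\log\cI)^{2^{-m}}$ & $1$ & $\log_2\log\cI+O(1)$\\ \hline
Independent fading & $1+\sqrt{\cI}/m$ \ ($m\ge2$) & $1$ & $\Theta(\sqrt{\cI})$\\ \hline
Unknown means & $1+\cI/m$ \ ($m\ge5K+5$) & $\omega(1)$ & $\Theta(\cI)$\\ \hline
\end{tabular}
\end{table}

The third column of Table \ref{tab} should be compared with the $\omega(\sqrt{\cI})$ bits of \cite[Theorem 7]{YW}. When the law of the gains is known, a budget of order $\sqrt{\cI}$ already gives bounded delay, exact unbiasedness and the guarantee \eqref{feas}.

\section{Conclusion}

We have shown that one pulse per sensor can make sequential decentralized estimation asymptotically optimal, and we have determined how further pulses reduce the delay. For proportional gains, each additional pulse halves the delay exponent. Under independent fading or unknown mean gains, a sensor cannot predict the stopping time, and the delay eventually falls only as $1/m$. Our estimators rely on the common clock and error-free links of the model. We leave open the factor $(\log\cI)^{2^{-m}}$ in Corollary \ref{c1}(a), and the exact trade-off under independent fading with feedback.

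\section*{Appendix A: Proof of Lemma \ref{l1}}

(a) Lorden's inequality \cite{Lorden} bounds the mean overshoot of a walk with positive i.i.d.\ steps $a$ by $\E[a^2]/\E[a]$. The other claims follow from Wald's identity and the strong Markov property.

(b) Let $\nu$ be $\tau(u)$ or $\tau_k(\alpha_ku)$. Wald's second identity gives $\E(U^l_\nu-\mu_l\nu)^2=\mathrm{Var}(a_1^l)\E\nu\le C(1+u)$ for every $l$. The squared overshoot at $\nu$ is at most the sum of the squared steps up to $\nu$, whose mean is at most $C(1+u)$. Hence $\E(\mu\nu-u)^2\le C(1+u)$ for both choices of $\nu$, and both claims follow.

(c) For $s<8\mu$, the expression in braces is at most $1$. Let $n$ be a power of two and $8\mu n\le s<16\mu n$. Then the expression is at most $n$, and it is positive only if $\tau(u)-\tau(u-8\mu n)\le n$. In that case, either the overshoot over $u-8\mu n$ or the sum of the next $n$ steps is at least $4\mu n$.

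Let $a$ denote a step of $U$. Summing over the time of the crossing and using (a), the overshoot over any level is at least $r>0$ with probability at most $C\,\E[(1+a)\mathbf 1_{\{a\ge r\}}]$. Also, $n\Pro(U_n\ge4\mu n)\le\sum_{t=n}^{2n-1}\Pro(U_t\ge2\mu t)$. Summing over $n=1,2,4,\dots$ gives
\[
\E J(u)\le1+C\,\E[(1+a)a]+\sum_k\sum_{t\ge1}\Pro(U_t^k\ge2\mu_kt).
\]
The Hsu--Robbins theorem \cite{HR} states that, for i.i.d.\ variables of finite variance, the probabilities that the sample mean deviates from the mean by a fixed amount are summable. So the last sum is finite. The same proof applies to the walk $U^k/\alpha_k$, whose mean step is $\mu$.

(d) On the stated event, at least $L$ times $t<\cT$ satisfy $U^k_\cT-U^k_t\le d$. Let $Y_t$ be the increase of $U$ from time $t$ until $U^k$ has gained at least $d+1$. Every such $t$ satisfies $\cI-Y_t\le U_t<\cI$. The variable $Y_t$ is independent of $U_t$, and its law does not depend on $t$. By (a), the mean number of such times is at most $C(1+\E Y_0)\le C(1+d)$. Markov's inequality finishes the proof.

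These constants depend only on $K$, on bounds for the first two moments, and on the series $\sum_t\Pro(U_t^k\ge2\mu_kt)$, which are scale invariant. They are therefore uniform in $\theta\in[1,2]$ under unknown mean gains.

\section*{Appendix B: Proof of Theorem \ref{t1}}

Since $K\ge2$, we have $D_1\le\cI^{3/4}\sqrt{\log\cI}$. For any fixed $\beta,\Gamma$ and large $\cI$, uniformly in $m$, it follows that $\cI/2\le u_j\le2\cI$, $\delta\le\lambda_K$ and $X\le\lambda_0$.

\emph{Frame lengths.} We have $N_1\le C\cI^{1/K}\lambda_K^2/\delta^2=CA/D_1=CD_1$, and $N_j\le625D_j$ for $j\ge2$. So $N_j\le C_1D_j$, where $C_1$ depends only on $\alpha$. Since $D_m\ge2$, we have $D_{j+1}\le D_j/2$ for $j<m$, and hence
\begin{equation}\label{frames}
\sum_{i=j}^mN_i\le2C_1D_j .
\end{equation}
We set $\beta=4C_1/\epsilon$.

\emph{Decoding.} Consider one real coordinate. The variance of $z_1^k$ is at most $2/(\alpha\cI)$. So, except with probability at most $2K\cI^{-4}$, we have $|z_1^k-x|\le c_0\lambda_K$ for all $k$. Suppose that this holds.

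If $z$ lies in a known interval of length $2r$, then $\lfloor z/\lambda\rfloor$ is determined by its residue modulo any integer that is at least $2r/\lambda+2$. The moduli $M,M'$ meet this requirement for the intervals that the FC presumes. Now $|\zeta_0-x|\le\lambda_0$. If $|\zeta_{k-1}-x|\le(1+c_0)\lambda_{k-1}$, then the presumption at step $k$ is true, so $\zeta_k$ is decoded correctly and $|\zeta_k-x|\le(1+c_0)\lambda_k$. By induction this holds for $k=K$. The final presumptions are then true as well, and every $\hat z_j^k$ is decoded correctly.

\emph{Quantization error.} Fix a sensor and put $e_j=\hat z_j-z_j$. We claim that
\begin{equation}\label{mom}
\|e_j\|_{p_j}\le\kappa\sqrt{p_jD_j}/\cI .
\end{equation}
For $j=1$, this follows from $|e_1|\le\delta$. For $j\ge2$, the difference $z_j-z_{j-1}$ is centered Gaussian with variance
\[
\frac{u_j-u_{j-1}}{\alpha_ku_ju_{j-1}}\le\frac{\kappa^2D_{j-1}}{\cI^2}.
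\]
A standard Gaussian variable has $L^p$ norm at most $\sqrt p$. By induction, $r_j=z_j-\hat z_{j-1}=(z_j-z_{j-1})-e_{j-1}$ therefore satisfies $\|r_j\|_{p_{j-1}}\le\eta_j$. Using \eqref{comp}, $p_{j-1}=2p_j$ and $D_{j-1}=D_j^2$, we get
\[
\|e_j\|_{p_j}\le\frac{\eta_j}{n_j}\Big\|1+\frac{|r_j|}{\eta_j}\Big\|_{2p_j}^2\le\frac{4\eta_j}{n_j}\le\frac{8\sqrt2}{12}\cdot\frac{\kappa\sqrt{p_jD_j}}{\cI}.
\]
This proves \eqref{mom}. In particular, $\|e_m\|_2\le\kappa\sqrt{2D_m}/\cI$.

\emph{Correlation of the two errors.} We have $e_1=-(z_1\bmod\delta)$, and $e_j$ is a function of $e_{j-1}$ and $z_j-z_{j-1}$. Thus $e_m$ is a function of $z_m\bmod\delta$ and of the differences $z_j-z_{j-1}$. These differences are independent of $z_m$, by Section III. Hence
\[
\E[e_m(z_m-x)]=\E\big[e_m\,\E[z_m-x\,|\,z_m\bmod\delta]\big].
\]
Let $\varsigma^2=1/(\alpha_ku_m)$ be the variance of $z_m$. By Poisson summation, $z_m\bmod\delta$ has density
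\[
\phi(t)=\frac1\delta\Big(1+2\sum_{l\ge1}e^{-2\pi^2l^2\varsigma^2/\delta^2}\cos\frac{2\pi l(t-x)}{\delta}\Big),
\]
and the inner conditional mean equals $-\varsigma^2\phi'(t)/\phi(t)$. For large $\cI$ we have $\varsigma^2/\delta^2\ge\cI/(2D_1)\ge\cI^{1/5}$, so its absolute value is at most $C(\varsigma^2/\delta)e^{-2\pi^2\varsigma^2/\delta^2}\le1/\cI$. Therefore $|\E[e_m(z_m-x)]|\le CD_m/\cI^2$.

\emph{Feasibility.} The variable $\bar z=\sum_k\alpha_kz_m^k$ is $\mathcal N(x,1/u_m)$, and different sensors are independent. Clipping does not increase the error, and decoding failures contribute at most $8K\lambda_0^2\cI^{-4}$ to its mean square. So each coordinate of $\tx$ has mean squared error at most
\[
1/u_m+C_2D_m/\cI^2,
\]
where $C_2$ does not depend on $\Gamma$. Since $1/\cI-1/u_m\ge\Gamma D_m/(2\cI^2)$, the choice $\Gamma=2C_2$ makes this at most $1/\cI$. The estimate is a function of the $W^k$ alone, so it is independent of $\cH$, and \eqref{feas} follows. When $m=1$, $\beta$ plays no role and \eqref{mom} holds with $\kappa=1$. Then $\Gamma$ depends only on $K$ and $\alpha$.

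\emph{Delay.} Let $f_j^k$ be the end of the $j$-th frame of sensor $k$, with $f_0^k=0$. Then $f_j^k\le\max\{\tau_k(\alpha_ku_j),f_{j-1}^k\}+2N_j$. By \eqref{frames} and the choice of $\beta$,
\begin{equation}\label{fm}
f_m^k\le\max_j\{\tau_k(\alpha_ku_j)+4C_1D_j\}\le\tau_k(\alpha_ku_m)+J_k(u_m)+4C_1D_m .
\end{equation}
By Lemma \ref{l1}, $\E J_k(u_m)\le C$ and $\E[\tau(u_m)-\cT]\le CD_m$. The difference $\tau_k(\alpha_ku_m)-\tau(u_m)$ is zero for proportional gains, and has mean absolute value at most $C\sqrt{\cI}$ in general. Summing over $k$ gives the delay bounds.

\emph{Asymptotic optimality.} Fix $x\in\mathbb C$. We have $\cT\le\tT\le\max_k\tau_k(\alpha_ku_m)+4C_1D_1$. Under (A1) alone, the strong law then gives $\tT/\cT\to1$ and $U_{\tT}/u_m\to1$ almost surely. By \eqref{mom} and the decoding bound, $\sqrt{u_m}(\tx-\bar z)\to0$ in probability. Finally, $\sqrt{u_m}(\bar z-x)$ is standard Gaussian given $\cH$.

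\section*{Appendix C: Proof of Theorem \ref{t2}}

\emph{Accuracy.} The top levels sum to at least $\cI'$, so the scheme stops. Marker times depend only on the gains, and hence so do $t^*$, the $j_k$ and $v$. By \eqref{BM} and unbiased rounding, $\tx$ is conditionally unbiased. Each of its coordinates has conditional variance at most
\[
\frac1v+\frac{KD}{4v^2}\le\frac1{\cI'}+\frac{KD}{\cI\,\cI'}=\frac1\cI .
\]

\emph{The grids.} For one sensor, put $g_j=v_j-v_{j-1}$ for $2\le j\le n$, and set $g_1=g_2$, $g_{n+1}=g_n$. Let $g^k(u)=g_{j+1}$, where $j$ is the number of levels not exceeding $u$. The gaps of the companded grid, moving outward from its center, are
\[
\frac{DL^2}{(L-l)(L-l-1)},\qquad l=0,\dots,L-2,
\]
and its levels lie in $[\alpha_k\cI'/2,\,3\alpha_k\cI'/2]$. So for both grids, $g_j\ge D$, adjacent gaps differ by a factor of at most $3$, and $v_j/v_{j-1}\le3$ for $j\ge2$. Since $1+l/(L-l)=L/(L-l)$, both grids also satisfy
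\begin{equation}\label{gap}
g^k(u)\le2D\big(1+|u-\alpha_k\cI'|/\sqrt{\cI}\big)^2 .
\end{equation}

\emph{Packet lengths.} Let $f_j$ be the time at which packet $j$ ends, with $f_0=0$. By construction,
\begin{equation}\label{queue}
f_j\le\max\{\tau_k(v_j),f_{j-1}\}+s_j,\qquad s_j=C(1+|\rho_j|^{1/2}).
\end{equation}
For $j\ge2$, write $W(v_j)-(v_j/v_{j-1})W(v_{j-1})=\sqrt{g_jv_j/v_{j-1}}\,G_j$. By Section III, $G_2,\dots,G_n$ are i.i.d.\ standard Gaussian vectors, independent of $\cH$. Put also $G_1=B(v_1)/\sqrt{v_1}$. Then
\[
|\rho_1|\le|x|v_1/\sqrt D+\sqrt{v_1/D}\,|G_1|+2,\qquad|\rho_j|\le C\big(1+\sqrt{g_j/D}\,|G_j|\big)\quad(j\ge2).
\]
For the uniform grid, $v_1=g_2=D$. For the companded grid, $v_1\le C\cI$ and $g_2\ge\sqrt{\cI}$. In both cases $\sqrt{v_1}\le Cg_2$. Using $\sqrt{ab}\le a+b$, we obtain for all $j$ and $x\in\cX$
\begin{equation}\label{serv}
s_j\le C_3\big(g_{j+1}D^{-1/4}+|G_j|\big).
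\end{equation}

\emph{Asymptotic optimality.} Let $t_0$ be the first time at which the highest levels crossed by the sensors sum to at least $\cI'$. For the uniform grid, $t_0\le\tau(\cI'+KD)$. By \eqref{queue}, both $t^*-t_0$ and $\tT-t^*$ are at most the sum of all the $s_j$ over all sensors. By \eqref{serv}, this sum has mean at most $C\cI D^{-1/4}$, where $X$ is chosen so that $x\in\cX$.

If $L\to\infty$ and $L=o(\cI)$, then $D=o(\cI)$ and $D\to\infty$. The strong law gives $\tT/\cT\to1$ and $U_{\tT}/\cI\to1$ in probability. Moreover $\cI\le v\le U_{\tT}$, and rounding changes $\tx$ by at most $K\sqrt{2D}/v=o(\cI^{-1/2})$. Without rounding, $\sqrt v(\tx-x)$ is standard Gaussian given $\cH$. This proves asymptotic optimality.

\emph{Time to cross enough levels.} Assume (A2) from now on. Let $\cT'=\tau(\cI')\le t_0$ and $z=\max_k|U^k_{\cT'}-\alpha_k\cI'|/\sqrt{\cI}$. Lemma \ref{l1} gives $\E[\cT'-\cT]\le CD$ and $\E(1+z)^2\le C$. We claim that
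\begin{equation}\label{t0}
\E[t_0-\cT']\le CD .
\end{equation}
For the uniform grid, this follows from $t_0\le\tau(\cI'+KD)$.

For the companded grid, choose levels $\ell_k$ at time $\cT'$ as follows. If $z\le L-1$, let $\ell_k$ be the least level of sensor $k$ that is at least $U^k_{\cT'}$. Otherwise let $\ell_k=\alpha_k\cI'$. In both cases $\sum_k\ell_k\ge\cI'$ and $(\ell_k-U^k_{\cT'})^+\le2D(1+z)^2$. The last inequality follows from \eqref{gap} in the first case, and from $\sqrt{\cI}z=DLz\le D(1+z)^2$ in the second. Since $t_0\le\max_k\tau_k(\ell_k)$, Lemma \ref{l1}(a) gives \eqref{t0}.

\emph{Time to deliver the packets.} Let $\nu\ge\cT'$ be a stopping time of the gains with $\E[\nu-\cT']\le CD$. Let $j$ be the number of levels that sensor $k$ has crossed by time $\nu$. We show that
\begin{equation}\label{flush}
\E(f_j-\cT')^+\le CD .
\end{equation}
Choose $D_0$ so that $C_3D_0^{-1/4}\le\epsilon/2$ and $\epsilon D_0/2>C_3\E|G_1|$. For $D\ge D_0$ and $1\le i\le j$, \eqref{serv} yields
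\[
\sum_{l=i}^js_l\le\epsilon(v_j-v_i)+\epsilon g_{j+1}+Z_j,\qquad Z_j=\max_{1\le i\le j+1}\sum_{l=i}^j\Big(C_3|G_l|-\frac{\epsilon D_0}2\Big).
\]
The supremum of a random walk with negative drift and finite variance has finite mean \cite{KW}. We apply this to the terms with $l\ge2$, and bound the term $l=1$ by $C_3|G_1|$. Since $j$ is independent of the $G_l$, we get $\E Z_j\le C$.

For $i\le j$, put $t=\tau_k(v_i)-1$, so that $v_j-v_i\le U_\nu-U_t$. If $t<\cT'$, then $t=\tau(U_t)$ gives $t+\epsilon(\cI'-U_t)\le\cT'+J(\cI')$. If $t\ge\cT'$, the same expression is at most $\nu$. Iterating \eqref{queue} gives $f_j\le\max_{i\le j}\{\tau_k(v_i)+\sum_{l=i}^js_l\}$ for $j\ge1$, and therefore
\[
f_j\le\nu+1+J(\cI')+\epsilon(U_\nu-\cI')+\epsilon g_{j+1}+Z_j .
\]
Wald's identity and Lemma \ref{l1} give $\E[U_\nu-\cI']\le CD$ and $\E J(\cI')\le C$. By considering whether zero, one or more levels are crossed in $(\cT',\nu]$, we find that
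\[
g_{j+1}\le3\big(g^k(U^k_{\cT'})+U_\nu-U_{\cT'}\big).
\]
By \eqref{gap}, the right side has mean at most $CD$. This proves \eqref{flush}.

Apply \eqref{flush} with $\nu=t_0$. Markers precede their packets, so $\E[t^*-\cT']\le CD$. Now $t^*\ge\cT'$ is itself a stopping time of the gains. Applying \eqref{flush} with $\nu=t^*$ gives $\E[\tT-\cT']\le CD$, and hence $\Delta\le CD$. The budgets follow by counting levels.

\section*{Appendix D: Proof of Theorem \ref{t3}}

Let $R=1+\Delta$, which we may assume finite. Draw $x$ from the density
\[
\varpi(x)=X^{-2}\cos^2\Big(\frac{\pi x_1}{2X}\Big)\cos^2\Big(\frac{\pi x_2}{2X}\Big)\qquad\text{on }\cX ,
\]
for which $\E|\nabla\log\varpi|^2=2\pi^2/X^2$. Let $\cZ$ consist of $\cH$ and all the auxiliary randomness of the scheme. The \emph{transcript} $\cM$ lists the senders, times and symbols of all messages up to $\tT$. Given $\cZ$, it determines $\tT$ and $\tx$. We use the following bound. If $G$ is a planar Gaussian vector with independent coordinates of variance $d$, then for every fixed $b$,
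\begin{equation}\label{ball}
\Pro(|G-b|^2\le r)\le r/(2d).
\end{equation}

\emph{Step 1: the estimate must track the score.} Let $\nu=\max\{\tT,\cT\}$ and $\Psi=S_\nu+\nabla\log\varpi(x)$. Given all observations up to $\nu$ and the auxiliary randomness, the density of $x$ is proportional to
\[
\varpi(x)\exp\big(\langle x,V_\nu\rangle-|x|^2U_\nu/2\big).
\]
It vanishes on the boundary of $\cX$, and its logarithmic gradient is $\Psi$. Integration by parts gives $\E\langle\tx-x,\Psi\rangle=2$. Wald's identities and Lemma \ref{l1}(a) give
\[
\E_xS_\nu=0,\qquad\E|S_\nu|^2=2\mu\E\nu\le2\cI+CR,\qquad\E|S_\nu-S_\cT|^2\le2\mu\Delta .
\]
Hence $\E|\cI(\tx-x)-\Psi|^2\le2\cI-4\cI+2\cI+CR$, and so
\begin{equation}\label{score}
\E|\cI(\tx-x)-S_\cT|^2\le CR .
\end{equation}

\emph{Step 2: the last messages must be sent near $\cT$.} Let $\Lambda\ge1$ be a large constant, chosen below. Define
\[
P_0=1,\qquad L_i=\lceil\Lambda^34^iRP_i\rceil,\qquad P_{i+1}=2qL_iP_i .
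\]
The numbers $\xi_i=16q\Lambda^34^iRP_i$ satisfy $\xi_{i+1}\le\xi_i^2$. Thus
\begin{equation}\label{growth}
\max\{L_i,RP_i\}\le\xi_i\le(16q\Lambda^3R)^{2^i}.
\end{equation}
Let
\[
E_0=\big\{|\cI(\tx-x)-S_\cT|^2\le\Lambda R,\ \ \tT\le\cT+L_0,\ \ \cT\ge\cI/(2\mu)\big\}.
\]
By \eqref{score} and the Markov and Chebyshev inequalities, $\Pro(E_0^c)\le C/\Lambda+C/\cI$. Let $E_i^k$ be the event that $E_0$ holds and that, for each $0\le l<i$, sensor $k$ sends at least $l+1$ messages in $(\cT-L_l,\tT]$. We claim that
\begin{equation}\label{peel}
\Pro(E_i^k\setminus E_{i+1}^k)\le C2^{-i}/\Lambda\qquad\text{whenever }L_i\le\cI/(2\mu),
\end{equation}
with $C$ independent of $\Lambda$.

On $E_i^k\setminus E_{i+1}^k$ we have $\cT\ge L_i$, and sensor $k$ sends exactly $i$ messages in $(\cT-L_i,\tT]$. The $(l+1)$-th of these from the end lies in $(\cT-L_l,\cT+L_0]$. So, given $\cT$, there are at most $\prod_{l<i}2qL_l=P_i$ possible lists of these messages.

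Condition on $\cZ$, on $x$, on all the noise of the other sensors, and on the noise of sensor $k$ up to time $\cT-L_i$. This fixes the run up to time $\cT-L_i$. Each of the possible lists then determines $\tx$, since we can simulate the FC and the other sensors while sensor $k$ follows the list. Thus, on our event, $S^k_\cT$ lies in one of at most $P_i$ fixed discs of squared radius $\Lambda R$. Under the conditioning, $S^k_\cT$ is Gaussian with variance $U^k_\cT-U^k_{\cT-L_i}$ per coordinate. With $d_i=\Lambda^22^iRP_i$, Lemma \ref{l1}(d) and \eqref{ball} give
\[
\Pro(E_i^k\setminus E_{i+1}^k)\le\frac{C(1+d_i)}{L_i}+\frac{P_i\Lambda R}{2d_i},
\]
which proves \eqref{peel}.

\emph{Step 3: each local score must be tracked.} Given $(\cZ,x)$, the event that $\cM$ equals a specified transcript is an intersection of $K$ events. The $k$-th says that sensor $k$, when given the feedback from that transcript, sends its own part of it. This event depends only on the noise of sensor $k$. Hence the $S^k_\cT$ are independent given $(\cZ,x,\cM)$.

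Put $\hat S^k=\E[S_\cT^k\,|\,\cZ,x,\cM]$. Since $\cI(\tx-x)$ is a function of $(\cZ,x,\cM)$, \eqref{score} implies
\begin{equation}\label{local}
\sum_k\E|S_\cT^k-\hat S^k|^2=\E\Big|S_\cT-\sum_k\hat S^k\Big|^2\le CR .
\end{equation}

\emph{Step 4: counting transcripts.} Suppose first that $L_{m-1}\le\cI/(2\mu)$. Let $F$ be the event that $|\tx-x|^2\le\Lambda/\cI$ and that, for all $k$,
\[
E_m^k\text{ holds},\qquad|S^k_\cT-\hat S^k|^2\le\Lambda R,\qquad U^k_\cT\ge\alpha_k\cI/2 .
\]
By feasibility on average, \eqref{peel}, \eqref{local} and Lemma \ref{l1}(b), $\Pro(F^c)\le C/\Lambda+C/\cI$. Fix $\Lambda$ and $\cI_0$ so that $\Pro(F)\ge1/2$.

The budget is $m$, so on $F$ the $m$ messages located in Step 2 are all the messages of each sensor. Given $\cZ$, there are therefore at most $P_m^K$ transcripts compatible with $F$. Fix one of them. It confines $x$ to a disc of area $\pi\Lambda/\cI$. For each such $x$, it confines each $S^k_\cT$ to a fixed disc of squared radius $\Lambda R$. The $S^k_\cT$ are independent given $(\cZ,x)$, so \eqref{ball} yields
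\[
\frac12\le P_m^K\cdot\frac{\pi\Lambda}{X^2\cI}\prod_k\frac{\Lambda R}{\alpha_k\cI}.
\]
Thus $RP_m\ge c\,\cI^{1+1/K}$, and \eqref{growth} gives
\begin{equation}\label{end}
(16q\Lambda^3R)^{2^m}\ge c\,\cI^{1+1/K}.
\end{equation}
If instead $L_{m-1}>\cI/(2\mu)$, then by \eqref{growth} the left side of \eqref{end} exceeds $(\cI/2\mu)^2$, so \eqref{end} holds again. We may take $c\le1$, so that $c^{2^{-m}}\ge c$. Taking $2^m$-th roots proves the theorem.

\section*{Appendix E: Proof of Theorem \ref{t4}}

We keep the notation of Appendix D. In case (i), relabel the sensors so that $a_1^2$ is not constant. In case (ii), the estimates below hold for each $\theta$, with uniform constants.

The case $i=0$ of \eqref{peel} does not involve $q$. Fix $\Lambda$ and $\cI_0$ large enough that $\Pro(E_1^1)\ge0.9$ whenever $L_0\le\cI/(2\mu)$. On $E_1^1$, sensor $1$ sends a message in $(\cT-L_0,\cT+L_0]$.

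Let $s=C_4L_0$. For a large constant $C_4$, Lemma \ref{l1}(a) and Markov's inequality give, for every $u\ge0$,
\[
\Pro\big(\tau(u+s)-\tau(u)\le L_0\big)\le\frac{\E[U_{\tau(u)+L_0}-u]}{s}\le\frac{C+\mu L_0}{s}\le0.1 .
\]
If $s>\cI$ or $L_0>\cI/(4\mu)$, then $R\ge c\,\cI$ and we are done. Otherwise, apply this bound with $u=\cI-s$ and with $u=\cI$.

Let $\nu_1,\dots,\nu_m$ be the first $m$ message times of sensor $1$ when it is left running, set to infinity if the message is never sent. Without feedback, they depend only on the data of sensor $1$ and the auxiliary randomness. We have shown that, for an integer $n_0\ge c\,\cI$ that can be chosen independent of $\theta$,
\begin{equation}\label{hit}
\Pro\big(\text{some }j\le m\text{ has }n_0\le\nu_j<\infty\text{ and }|U_{\nu_j}-\cI|\le s\big)\ge0.7 .
\end{equation}

(i) Condition on $x$, the auxiliary randomness and the data of all sensors other than sensor $2$. This fixes the $\nu_j$. By the Kolmogorov--Rogozin inequality \cite[Ch.~III]{Petrov}, a sum of $n$ i.i.d.\ nonconstant variables falls in a given interval of length $2s$ with probability at most $C(1+s)/\sqrt n$. Applied to $U^2_{\nu_j}$, it bounds the probability in \eqref{hit} by $CmR/\sqrt{\cI}$. Hence $R\ge c\sqrt{\cI}/m$.

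(ii) Draw $\theta$ uniformly from $[1,2]$, and let $\bar U_t$ be the unscaled information of sensor $2$. For a small $c$ and large $\cI$, we have $\bar U_{n_0}\ge c\,\cI$ with probability at least $0.9$. Condition on $x$, the auxiliary randomness, the noise and the unscaled gains. This fixes the $\nu_j$, and $U_{\nu_j}$ is an affine function of $\theta$ with slope $\bar U_{\nu_j}$. When $\bar U_{n_0}\ge c\,\cI$ and $\nu_j\ge n_0$, the condition $|U_{\nu_j}-\cI|\le s$ confines $\theta$ to an interval of length at most $Cs/\cI$. So \eqref{hit} gives $0.6\le CmR/\cI$, that is, $R\ge c\,\cI/m$.

\end{document}
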